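\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\NI}{\mathrel{|\!\!\sim}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\collapse}{\Sigma^p_2\cap\Pi^p_2\subseteq{\rm P}^{\rm NP}/{\rm poly}}

\title{When are non-normal defaults superfluous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann offered the lexicographic closure as a rational logic in which
non-normal defaults are not needed. We determine how much rationality it
takes to do without them. Consider $m$ arbitrary propositional Reiter
defaults, read skeptically, that give every premise an extension. If their
consequence relation is rational, it is both the Reiter relation and the
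lexicographic closure of at most $m$ prerequisite-free normal defaults, each
of linear size, in the same variables. If it is preferential and satisfies
Negation Rationality, $4(m^2+1)$ such defaults suffice in Reiter's logic, and
the quadratic order is optimal. If it is merely given by a partial order on
valuations, $2^{m-1}$ normal defaults may be needed, although polynomial size
suffices with new variables. If it is merely preferential, even new variables
do not in general give normal theories of polynomial size, unless
$\collapse$.
\end{abstract}

\section{Plan of this paper}
Section~\ref{sec:intro} states the question and the answers.
Section~\ref{sec:nonmon} recalls the rules of nonmonotonic reasoning that we
use and discusses earlier work. Section~\ref{sec:what} describes Reiter's
extensions as sets of valuations. Section~\ref{sec:two} examines premises with
exactly two models, on which all the positive results rest. The next four
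sections treat weaker and weaker hypotheses: rationality in
Section~\ref{sec:rat}, Negation Rationality in Section~\ref{sec:neg}, a
partial order on valuations in Section~\ref{sec:inj}, and the preferential
rules alone in Section~\ref{sec:pref}. Section~\ref{sec:disc} discusses the
scope of the results.

\section{Introduction}
\label{sec:intro}
R.~Reiter and G.~Criscuolo~\cite{RC} argued that Default Logic~\cite{Reiter}
cannot do with normal defaults alone. D.~Lehmann~\cite{Lex} answered with a
new meaning for normal defaults, the lexicographic closure, and held that it
makes the other defaults unnecessary. He supported this by examples, and by
showing that a very simple semi-normal default violates Rational
Monotonicity.

This leaves a question open. A set of defaults may behave well although its
members, taken singly, do not. Could non-normal defaults, working together,
express briefly some well-behaved consequence relation that no short set of
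normal defaults expresses?

The answer depends on what ``well-behaved'' means. Let $\Delta$ be a set of $m$
propositional defaults, read skeptically, under which every premise has an
extension. This condition cannot be avoided, since all sets of normal
defaults satisfy it. A {\em Poole system} is a set of prerequisite-free
normal defaults. We prove the following.
\begin{enumerate}
\item If the relation of $\Delta$ is rational, then $\Delta$ is equivalent to
a Poole system of at most $m$ short formulas, on which Reiter's logic and the
lexicographic closure agree (Theorem~\ref{the:rat}). In the other direction, a
lexicographic closure of $2n$ defaults may require $2^n-1$ Reiter defaults,
normal or not, if equivalence is required on all formulas
(Example~\ref{ex:ladder}).
\item If the relation is preferential and satisfies Negation Rationality, the
weakest of the three rationality rules of~\cite{KLM}, then $4(m^2+1)$ short
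formulas suffice (Theorem~\ref{the:neg}). The order $m^2$ is attained.
\item If the relation is given by a partial order on valuations, an
equivalent normal theory may need $2^{m-1}$ defaults, even with prerequisites
(Theorem~\ref{the:gap}). If new variables are allowed, a Poole system of
polynomial size exists (Theorem~\ref{the:aux}).
\item If the relation is only preferential, new variables no longer suffice.
Poole systems may be exponentially large (Theorem~\ref{the:poole}). Unless
$\collapse$, there may be no polynomial-size set of normal defaults that even
yields all the conclusions of $\Delta$, under Reiter's meaning or under
Lehmann's (Theorem~\ref{the:hard}).
\end{enumerate}
In this precise sense Lehmann's claim is a theorem for rational reasoning. The
preferential rules alone would not have justified it.

\section{Nonmonotonic consequence}
\label{sec:nonmon}
\subsection{The rules}
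Formulas are propositional, over infinitely many variables. A relation $\NI$
is {\em preferential}~\cite{KLM} if it satisfies Reflexivity, Left Logical
Equivalence, Right Weakening, And, Or and Cautious Monotonicity. For
preferential relations, each of the next rules implies the one before
it~\cite{LM}.
\begin{itemize}
\item {\em Negation Rationality}: if $a\NI b$, then $a\wedge c\NI b$ or
$a\wedge\neg c\NI b$.
\item {\em Disjunctive Rationality}: if $a\vee c\NI b$, then $a\NI b$ or
$c\NI b$.
\item {\em Rational Monotonicity}: if $a\NI b$, then $a\NI\neg c$ or
$a\wedge c\NI b$.
\end{itemize}
A preferential relation that satisfies the last rule is {\em rational}.

We recall the lexicographic closure of a finite set $D$ of normal defaults
$(a:b)$. Put $D^0=D$. Let $D^{i+1}$ consist of the members of $D^i$ whose
antecedent is inconsistent with $\{a\rightarrow b\mid (a:b)\in D^i\}$. The
members of $D^i\setminus D^{i+1}$ have rank $i$, and those that are never
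dropped have infinite rank. Valuations are compared by the number of defaults
of each rank that they violate, highest rank first. The closure $D^l$ contains
$a\NI b$ iff the best models of $a$ satisfy $b$. It is rational, it never draws
a contradiction from a satisfiable premise, and membership in it is in
${\rm P}^{\rm NP}$ (see~\cite{Lex}).

\subsection{Related work}
Skeptical Default Logic satisfies neither Or nor Cautious Monotonicity in
general, whereas the systems of D.~Poole~\cite{Poole} are
preferential~\cite{Dix,Mak}. M.~Freund connected Disjunctive Rationality with
injective models~\cite{Fr93}, and injective models with Poole
systems~\cite{Fr98}. Negation Rationality is studied in~\cite{FL}. The mere
existence of the Poole systems of Theorems~\ref{the:rat} and~\ref{the:neg} is
therefore known. But a Poole system built from a model may have as many
formulas as there are valuations. What is new is the bound in terms of the
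original defaults.

T.~Imielinski~\cite{Imi} studied which syntactic classes of defaults translate
modularly into circumscription, and obtained positive results for
prerequisite-free semi-normal defaults. Marek, Treur and
Truszczy\'nski~\cite{MTT} and Janhunen~\cite{Jan} compare normal and
non-normal theories by their families of extensions. Formalisms are compared
by size in~\cite{GKPS,CDLS}. Our hypotheses concern the behavior of a theory
rather than its syntax, and one translation must serve for all premises.

The work closest to Theorem~\ref{the:hard} is P.~Liberatore's~\cite{Lib}. He
showed that, unless part of the polynomial hierarchy collapses, theories that
have extensions cannot be translated efficiently into normal ones if queries
are left unchanged. The idea of exploiting the ease of finding one extension
of a normal theory comes from there. Theorem~\ref{the:hard} shows that the
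obstacle persists for theories that obey all the preferential rules. Our
counting arguments are fooling-set arguments, as in communication
complexity~\cite{KN}.

\section{What does a default theory entail?}
\label{sec:what}
A {\em default} $(\alpha:\beta_1,\ldots,\beta_r/\gamma)$ has a prerequisite
$\alpha$, $r\ge1$ justifications $\beta_j$ and a consequent $\gamma$. The
prerequisite {\bf true} is omitted. A default is {\em normal} if it has the
form $(\alpha:\gamma/\gamma)$, written $(\alpha:\gamma)$. A {\em theory}
$\Delta$ is a finite set of defaults, and $\|\Delta\|$ is its total length. We
write $a\NI_\Delta b$ if $b$ belongs to every Reiter extension of
$(\Delta,\{a\})$. Properties of $\NI_\Delta$ are attributed to $\Delta$.

\begin{definition}
A theory is {\em coherent} if every formula has an extension. Two theories are
{\em equivalent} if they define the same relation on all formulas. A theory
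$D$, possibly with new variables, {\em simulates} $\Delta$ if the two relations
agree on formulas in the variables of $\Delta$.
\end{definition}

Fix a finite nonempty set $X$ of variables that includes those of $\Delta$. A
{\em world} is a valuation of $X$, and $\Omega$ is the set of worlds. A formula
over $X$ is identified with its set of worlds. Reiter's definition then reads
as follows.

A set $E$ {\em supports} a default if it meets each of its justifications.
Start from a set $A$. Whenever the current set is included in the prerequisite
of a default supported by $E$, intersect it with the consequent. Let
$\Gamma(A,E)$ be the set at which this process stabilizes. The order of the
steps does not matter, since a prerequisite that holds continues to hold. The
set $E$ is an {\em extension} of $A$ iff $\Gamma(A,E)=E$. Let $C(A)$ be the
union of the extensions of $A$. Then $a\NI_\Delta b$ iff $C(a)\subseteq b$.

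The empty set supports no default, so extensions of nonempty sets are
nonempty. Call $E$ {\em closed} if $E\subseteq\alpha$ implies
$E\subseteq\gamma$ for every default that $E$ supports. Every extension is
closed, and a closed set is an extension of itself.

Normal theories are coherent~\cite{Reiter}. To obtain an extension, keep adding
consequents whose prerequisite has been derived and which are consistent with
what has been derived. We identify a Poole system with its set of consequents.
Its extensions correspond to the maximal subsets consistent with the
premise~\cite{Poole}. For a Poole system, therefore, $C(A)$ consists of the
worlds of $A$ whose set of satisfied formulas is maximal, under inclusion,
among worlds of $A$.

Variables outside $X$ play no role. Let $A$ be a set of valuations of a larger
finite set of variables, and let $\pi$ be restriction to $X$. A set
$A\cap\pi^{-1}(F)$ meets, or is included in, a formula over $X$ exactly when
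$\pi(A)\cap F$ does. Hence
\begin{equation}
\label{eq:proj}
C(A)=A\cap\pi^{-1}\bigl(C(\pi(A))\bigr).
\end{equation}

The first four preferential rules always hold for $\NI_\Delta$. Or, Cautious
Monotonicity, Disjunctive Rationality and Rational Monotonicity amount to the
following conditions, for all $X$:
\[
\begin{array}{ll}
{\rm (Or)} & B\subseteq A \ \Rightarrow\ C(A)\cap B\subseteq C(B),\\
{\rm (CM)} & C(A)\subseteq B\subseteq A \ \Rightarrow\ C(B)\subseteq C(A),\\
{\rm (DR)} & C(A)\subseteq C(A\cup B) \mbox{ or } C(B)\subseteq C(A\cup B),\\
{\rm (RM)} & B\subseteq A,\ B\cap C(A)\neq\emptyset \ \Rightarrow\
C(B)\subseteq C(A).
\end{array}
\]
By~(\ref{eq:proj}), each of them need only be checked for one $X$. So does the
equivalence of two theories over $X$.

\begin{definition}
For distinct worlds, put $x\prec y$ iff $C(\{x,y\})=\{x\}$. Put
$\dn y=\{x\mid x\prec y\}$ and $\up x=\{y\mid x\prec y\}$. A theory is
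{\em injective} if $\prec$ is a strict partial order and $C(A)$ is always the
set of minimal elements of $A$.
\end{definition}
An injective theory is coherent and preferential.

\section{Two worlds}
\label{sec:two}
For a default $\delta=(\alpha:\beta_1,\ldots,\beta_r/\gamma)$ put
\[
J_\delta=\alpha\wedge\beta_1\wedge\cdots\wedge\beta_r,\qquad
V_\delta=\alpha\wedge\neg\gamma .
\]
Write $xRy$ if $x\in J_\delta$ and $y\in V_\delta$ for some $\delta\in\Delta$.

\begin{lemma}
\label{le:two}
Let $\Delta$ be coherent.
\begin{enumerate}
\item $J_\delta\cap V_\delta=\emptyset$ for each $\delta\in\Delta$.
\item $x\prec y$ iff $xRy$ and not $yRx$.
\item Each set $\dn y$ and each set $\up x$ is defined by a formula of length
$O(\|\Delta\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x\in J_\delta\cap V_\delta$, then $\{x\}$ is not closed, so it has no
extension. This proves the first item.

Let $x\neq y$ and compute $\Gamma(\{x,y\},\{x\})$. By the first item $x$ is
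never removed. The world $y$ is removed iff some default has its
justifications true at $x$, its prerequisite true at both worlds and its
consequent false at $y$. So $\{x\}$ is an extension of $\{x,y\}$ iff $xRy$. In
that case $\{x,y\}$ is not closed, and is therefore not an extension. The
second item follows. It gives
\[
\dn y=\Bigl(\bigvee_{\delta:\,y\in V_\delta}J_\delta\Bigr)\wedge
\neg\Bigl(\bigvee_{\delta:\,y\in J_\delta}V_\delta\Bigr),
\]
and exchanging $J$ and $V$ gives $\up y$.
\end{proof}

Under the rationality rules, premises with two models determine everything.
Apart from its first step, the next lemma is the finite case of results
of~\cite{Fr93,LM}. We include its short proof.

\begin{lemma}
\label{le:order}
Let $\Delta$ be coherent and preferential and satisfy Negation Rationality.
Then $\Delta$ is injective, and the sets $\dn y$ are linearly ordered by
inclusion. If $\Delta$ is rational, then $\Omega$ splits into levels
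$0,\ldots,t$ such that $x\prec y$ iff $x$ is on a lower level than $y$.
\end{lemma}
\begin{proof}
Suppose $a\vee c\NI_\Delta b$, and let $q$ be a variable that occurs neither in
these formulas nor in $\Delta$. By~(\ref{eq:proj}),
$(a\wedge q)\vee(c\wedge\neg q)\NI_\Delta b$. Negation Rationality gives
$a\wedge q\NI_\Delta b$ or $c\wedge\neg q\NI_\Delta b$.
By~(\ref{eq:proj}) again, $a\NI_\Delta b$ or $c\NI_\Delta b$. So (DR) holds.

By (Or), the members of $C(A)$ are minimal in $A$. Suppose $y$ is minimal in
$A$ and $y\notin C(A)$. Take a smallest $B\subseteq A$ with
$y\in B\setminus C(B)$. By coherence and the minimality of $y$, the set $B$ has
at least three elements. It is thus the union of two proper subsets $B_1,B_2$
that contain $y$. Then $y\in C(B_1)\cap C(B_2)$, contrary to (DR).

The relation $\prec$ is asymmetric. If $x\prec y\prec z$, then
$C(\{x,y,z\})=\{x\}$, and (CM) gives $x\prec z$. So $\Delta$ is injective. If
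$x\in\dn y\setminus\dn y'$ and $x'\in\dn y'\setminus\dn y$, the sets
$\{x,y'\}$ and $\{x',y\}$ contradict (DR).

Finally assume (RM). Suppose $x\prec y$, but neither $x\prec z$ nor
$z\prec y$. By transitivity $y\not\prec z$, so $z\in C(\{x,y,z\})$. Then (RM)
gives $y\in C(\{y,z\})\subseteq C(\{x,y,z\})$, which is false. Thus $\prec$ is
modular, and its incomparability classes are the required levels.
\end{proof}

\section{Rational theories}
\label{sec:rat}
\begin{theorem}
\label{the:rat}
Let $\Delta$ be a coherent rational theory with $m$ defaults. There are
$t\le m$ formulas $\varphi_1\models\varphi_2\models\cdots\models\varphi_t$ in
the variables of $\Delta$, each of length $O(\|\Delta\|)$, such that for
$D=\{(:\varphi_1),\ldots,(:\varphi_t)\}$ the relations $\NI_\Delta$, $\NI_D$
and $D^l$ coincide. The number of levels of $\Delta$ is $t+1$.
\end{theorem}
\begin{proof}
Choose one world on each level, $y_0\prec y_1\prec\cdots\prec y_t$. For
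$1\le i\le t$, Lemma~\ref{le:two} gives a default $\delta_i$ with
$y_{i-1}\in J_{\delta_i}$ and $y_i\in V_{\delta_i}$. Suppose
$\delta_i=\delta_j$ with $i<j$. Then $y_{j-1}Ry_i$. If $j-1=i$, this
contradicts the first item of Lemma~\ref{le:two}. Otherwise
$y_i\prec y_{j-1}$, and it contradicts the second. Hence $t\le m$.

Put $\varphi_i=\dn y_i$. A world on level $j$ falsifies exactly
$\varphi_1,\ldots,\varphi_j$. Comparing worlds by inclusion of the sets of
falsified formulas, as $\NI_D$ does, thus gives $\prec$. All members of $D$
have rank zero, since $y_0$ satisfies them all. So $D^l$ compares worlds by the
number of falsified formulas, which gives $\prec$ too.
\end{proof}

The converse translation fails exponentially.

\begin{example}[Nested exceptions]
\label{ex:ladder}
For $0\le i<n$, let $D$ contain $(p_1\wedge\cdots\wedge p_i:\neg p_{i+1})$ and
$(p_1\wedge\cdots\wedge p_i:q_i)$. The antecedent of index $i$ is consistent
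with the implications of index at least $i$, and the later antecedents are
not. So the two defaults of index $i$ have rank $i$. The $2^n$ worlds in which
all the $p_i$ are true then lie on distinct levels of $D^l$. A theory whose
relation is $D^l$ is coherent and rational. By Theorem~\ref{the:rat} it has at
least $2^n-1$ defaults, whatever their form and length.
\end{example}

\section{Negation Rationality}
\label{sec:neg}
\begin{example}[Lehmann's semi-normal default]
\label{ex:semi}
The default $(:q\wedge p/p)$ is shown in~\cite[Section 7]{Lex} not to be
rational. It is nevertheless injective: the world $p\wedge q$ is below the two
worlds of $\neg p$, and there are no other comparisons. It is therefore
equivalent to the Poole system $\{p,\ \neg p\vee q,\ p\wedge\neg q\}$.
\end{example}

This is an instance of the next theorem. The proof of Theorem~\ref{the:rat}
bounds the length of chains, but this is no longer enough: an order without
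chains of three elements may have exponentially many distinct sets $\dn y$. We
shall use each default twice, once to create a preference and once to cancel
one.

\begin{theorem}
\label{the:neg}
A coherent preferential theory $\Delta$ with $m$ defaults that satisfies
Negation Rationality is equivalent to a Poole system of at most $4(m^2+1)$
formulas in the variables of $\Delta$, each of length $O(\|\Delta\|)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:order}, the distinct sets $\dn y$ form a chain
$\emptyset=I_0\subset I_1\subset\cdots\subset I_t$. For $1\le i\le t$, choose
$y_i$ with $\dn y_i=I_i$ and $x_i\in I_i\setminus I_{i-1}$. Then
\begin{equation}
\label{eq:stair}
x_i\prec y_j \quad\mbox{iff}\quad i\le j .
\end{equation}

We first show that $t\le m^2$. Assign to each $i$ a default $\delta$ with
$x_i\in J_\delta$ and $y_i\in V_\delta$. Let $i_1<\cdots<i_s$ be the indices to
which one default $\delta$ is assigned. For $k<s$ we have
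$x_{i_{k+1}}Ry_{i_k}$, but $x_{i_{k+1}}\not\prec y_{i_k}$. By
Lemma~\ref{le:two}, some default $\varepsilon_k$ has
$y_{i_k}\in J_{\varepsilon_k}$ and $x_{i_{k+1}}\in V_{\varepsilon_k}$. It
differs from $\delta$, because $y_{i_k}\in V_\delta$. If
$\varepsilon_k=\varepsilon_l$ with $k<l$, then $y_{i_l}Rx_{i_{k+1}}$. This is
impossible, since $x_{i_{k+1}}\prec y_{i_l}$ by~(\ref{eq:stair}). So
$\delta,\varepsilon_1,\ldots,\varepsilon_{s-1}$ are distinct. Hence $s\le m$
and $t\le m^2$.

We now build the Poole system. For a world $z$, let $\lambda(z)$ be the index
with $\dn z=I_{\lambda(z)}$, and let $\rho(z)$ be the largest $k\le t$ with
$z\notin I_k$. Then $\lambda(z)\le\rho(z)$, and $z\prec z'$ iff
$\rho(z)<\lambda(z')$. For $0\le k\le t+1$ put
\[
I_k=\{z\mid\rho(z)<k\},\qquad P_k=\{z\mid\lambda(z)<k\}.
\]
This agrees with the earlier meaning of $I_k$, and $I_k\subseteq P_k$. For
$1\le k\le t$, we have $I_k=\dn y_k$ and $P_k=\Omega\setminus\up x_k$. The
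remaining sets are $\emptyset$ or $\Omega$. All of them have formulas of length
$O(\|\Delta\|)$. Our system consists of the formulas
\[
Z(k,Q)=I_k\vee(P_{k+1}\wedge Q),\qquad 0\le k\le t,\quad
Q\in\{P_k,\neg P_k,I_{k+1},\neg I_{k+1}\}.
\]
We must show that $z\prec z'$ iff the set of these formulas true at $z$
strictly includes the set true at $z'$.

Suppose $z\prec z'$. If $z'\in Z(k,Q)$, then $\rho(z)<\lambda(z')\le k$, so
$z\in I_k\subseteq Z(k,Q)$. For $k=\rho(z)$, the set
$Z(k,I_{k+1})=I_{k+1}$ contains $z$ and not $z'$. So the inclusion is strict.

Suppose $z$ and $z'$ are incomparable. Their intervals $[\lambda,\rho]$ then
intersect. If the intervals are equal, the two worlds satisfy the same
formulas. If the left ends differ, let $k$ be the larger one and $Q=P_k$. If
only the right ends differ, let $k$ be the smaller one and $Q=I_{k+1}$. In both
cases $k$ lies in both intervals, and $Q$ contains exactly one of the two
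worlds. So $Z(k,Q)$ contains only that world of the two, and $Z(k,\neg Q)$ only
the other. There is no strict inclusion.
\end{proof}

\begin{example}[The square is needed]
\label{ex:square}
Let $n$ be a power of two, and let the worlds be $x_{ij}$ and $y_{ij}$ for
$0\le i,j<n$. Call $i$ the {\em block} of the world. Say that
\begin{itemize}
\item $y_{ij}$ {\em attacks} all $y_{i'j'}$ with $i'\ne i$ and all $x_{i'j'}$
with $i'>i$,
\item $x_{ij}$ attacks all $y_{i'j'}$ with $i'\ne i$,
\item $x_{ij}$ attacks all $y_{i'j'}$ with $j'\ge j$.
\end{itemize}
Each line is expressed by $n$ prerequisite-free defaults, whose justification
is a set of attackers and whose consequent excludes their common targets. An
extension of $A$ is a subset without internal attacks that attacks the rest of
$A$.

This theory is injective, and its only comparisons are
$x_{ij}\prec y_{i'j'}$ for $(i,j)\le(i',j')$ lexicographically. Indeed, if $A$
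contains $x$-worlds, they form an extension together with the $y$-worlds of $A$
that they do not attack. If $y$ is minimal in $A$, the same construction within
the block of $y$ gives an extension containing $y$, since $A$ has no $x$-world
in a lower block. Conversely, suppose $y$ is in an extension $E$ and
$x\prec y$ for some $x\in A$. Then $x$ attacks $y$, so $x\notin E$. Some
$y'\in E$ attacks $x$, and thus lies in a block below that of $y$. So $y'$
attacks $y$, a contradiction.

The sets $\dn y$ are nested, which gives (DR) and hence Negation Rationality.
Renumber the pairs $(i,j)$ as $1,\ldots,n^2$ in lexicographic order, and take an
equivalent Poole system. For $k<n^2$, the world $x_{k+1}$ is not below $y_k$,
and the two worlds have different predecessors. So some formula is true at
$y_k$ and false at $x_{k+1}$. It is false at every $y_l$ with $l>k$, since
$x_{k+1}\prec y_l$. Thus $3n$ defaults require $n^2-1$ formulas.
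\end{example}

\section{Injective theories}
\label{sec:inj}
\subsection{Equivalence}
Without Negation Rationality, non-normal defaults can give an exponential
saving. Substitution instances of the default of Example~\ref{ex:semi} already
do so. Let
\[
\Delta_m=\{(\,:s\wedge p_i\ /\ s\vee\neg p_i)\mid 1\le i\le m\}.
\]

\begin{theorem}
\label{the:gap}
The theory $\Delta_m$ is injective and gives each premise exactly one
extension. Every equivalent normal theory has at least $2^{m-1}$ defaults.
\end{theorem}
\begin{proof}
For $S\subseteq\{1,\ldots,m\}$, let $x_S$ and $y_S$ be the worlds in which
exactly the $p_i$ with $i\in S$ are true, with $s$ true in $x_S$ and false in
$y_S$. No default removes a world $x_S$, and only those worlds satisfy
justifications. So the unique extension of $A$ is obtained by removing each
$y_T$ such that $S\cap T\neq\emptyset$ for some $x_S\in A$. The theory is thus
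injective, and its only comparisons are
\[
x_S\prec y_T\quad\mbox{for}\quad S\cap T\ne\emptyset .
\]

Let $D$ be an equivalent normal theory. If it mentions other variables, make
them false in all the worlds considered. From now on $J$, $V$ and $R$ refer to
$D$. For $\varepsilon\in D$, let $U(\varepsilon)$ be the union of all $Q$ with
$x_Q\in V_\varepsilon$. If $y_T\in J_\varepsilon$, Lemma~\ref{le:two} shows
that no such $x_Q$ is below $y_T$. Writing $\overline T$ for the complement of
$T$, we obtain
\begin{equation}
\label{eq:U}
x_Q\in V_\varepsilon,\ y_T\in J_\varepsilon\quad\Rightarrow\quad
Q\subseteq U(\varepsilon)\subseteq\overline T .
\end{equation}

Let $S\subseteq\{1,\ldots,m-1\}$ and $S'=S\cup\{m\}$. Let $A$ consist of the
four worlds
\[
x_{S'},\quad y_{\overline{S'}},\quad x_S,\quad y_{\overline S}.
\]
Neighbors in this list are incomparable, but the first world is below the
last. So $A$ is not closed for $D$. Some $(\alpha:\gamma)\in D$ therefore has
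$A\subseteq\alpha$, while both $\gamma$ and $\neg\gamma$ meet $A$. Then
$\gamma$ separates two neighbors, say $x_Q$ and $y_T$. Since the default is
normal, $R$ holds between them in one direction. Since they are incomparable,
it holds in both. So some $\varepsilon\in D$ satisfies the hypothesis
of~(\ref{eq:U}). For all three pairs of neighbors we have $S\subseteq Q$ and
$\overline T\subseteq S'$. Hence $U(\varepsilon)\setminus\{m\}=S$, and
distinct sets $S$ require distinct defaults.
\end{proof}

\subsection{Simulation}
For injective theories, new variables remove the gap.

\begin{theorem}
\label{the:aux}
An injective theory $\Delta$ with $m$ defaults and $n\ge1$ variables is
simulated by a Poole system of $m+2n$ formulas, each of length
$O(\|\Delta\|)$. The system can be written down in polynomial time.
\end{theorem}
\begin{proof}
Let $x$ denote the variables of $\Delta$. Take a new copy $w$ of them, and a
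new copy $z_\delta$ for each default. By Lemma~\ref{le:two}, the relation
$x\preceq w$, meaning $x=w$ or $x\prec w$, is expressed by a formula of length
$O(\|\Delta\|)$. The Poole system consists of
\[
(x\preceq w)\wedge w_i,\qquad (x\preceq w)\wedge\neg w_i,\qquad
\theta_\delta=(x\preceq w)\wedge(x\preceq z_\delta)\wedge J_\delta(z_\delta),
\]
for $1\le i\le n$ and $\delta\in\Delta$. (The use of complementary pairs to
hold $w$ fixed is the device of~\cite{dKK}.) Fix $A$ and consider the
valuations $(x,w,z)$ with $x\in A$. Call one {\em best} if its set of satisfied
formulas is maximal. We show that the $x$-parts of the best valuations are the
minimal elements of $A$.

Let $(x,w,z)$ be best. Then $x\preceq w$, for otherwise it satisfies no formula
and is beaten by $(x,x,z)$. Suppose $x'\prec x$ with $x'\in A$. Choose $\delta$
with $x'\in J_\delta$ and $x\in V_\delta$. By Lemma~\ref{le:two}, no world of
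$J_\delta$ is equal to or above $x$. So $\theta_\delta$ is false. Replace both
$x$ and $z_\delta$ by $x'$. By transitivity every true formula stays true, and
$\theta_\delta$ becomes true. This is a contradiction.

Conversely, let $x$ be minimal in $A$ and take any $z$. Some best valuation
$(x',w,z')$ satisfies all the formulas that $(x,x,z)$ satisfies. This forces
$w=x$ and $x'\preceq x$, so $x'=x$.
\end{proof}

\section{Preferential theories}
\label{sec:pref}
We now show that Theorem~\ref{the:aux} fails for preferential theories in
general. Non-normal defaults can use the models of the premise as a memory, by
removing some and testing for others. The difficulty is that the preferential
rules concern all premises, including those from which part of the memory is
missing. We first arrange that such premises have only their classical
consequences.

\subsection{Guards}
Fix pairwise disjoint sets of worlds, called {\em cells}. Three of them,
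$G_1,G_2,G_3$, are the {\em guards}. A set of worlds is {\em complete} if it
meets every cell. Let $\Delta$ be a theory such that, for each of its
defaults, at most one guard meets
$\beta_1\vee\cdots\vee\beta_r\vee\neg\gamma$. Define $\Delta^*$ by replacing
each $\delta=(\alpha:\beta_1,\ldots,\beta_r/\gamma)$ with
\begin{align*}
\delta^+&=(\alpha:\beta_1,\ldots,\beta_r,G_1,G_2,G_3\ /\ \gamma),\\
\delta^{M,j}&=(\alpha\wedge\neg M:\beta_1,\ldots,\beta_r,\neg\gamma,
G_{j'},G_{j''}\ /\ \neg G_j),
\end{align*}
for all cells $M$ and all $j$, where $\{j,j',j''\}=\{1,2,3\}$.

\begin{lemma}
\label{le:guard}
If $A$ is complete, its $\Delta^*$-extensions are those of its
$\Delta$-extensions that meet all three guards. If $A$ is not complete, its
$\Delta^*$-extensions cover $A$.
\end{lemma}
\begin{proof}
A set closed for $\Delta$ is closed for $\Delta^*$. Indeed, if it supported
$\delta^{M,j}$ and were included in its prerequisite, it would not be closed
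for $\delta$. Note also that a set meeting all guards supports $\delta^+$ iff
it supports $\delta$.

Let $A$ be complete. If $E$ is a $\Delta$-extension meeting all guards, the
defaults $\delta^+$ lead from $A$ to $E$, and $E$ is closed. So $E$ is a
$\Delta^*$-extension. Conversely, let $E$ be a $\Delta^*$-extension. Suppose it
misses a guard. Then no $\delta^+$ is supported, and no $\delta^{M,j}$ applies
to $A$, since $A$ meets $M$. Hence $E=A$, which is absurd. So $E$ meets all
guards, no $\delta^{M,j}$ was applied, and $E$ is a $\Delta$-extension.

Now let $A$ miss a cell $M$. If $A$ is closed for $\Delta$, it is its own
$\Delta^*$-extension. A set that misses $G_j$ supports only defaults with
consequent $\neg G_j$, so the same holds if $A$ misses a guard. In the
remaining case $A$ meets all guards, and it supports some $\delta\in\Delta$
with $A\subseteq\alpha$ and $A\not\subseteq\gamma$. Two of the guards are
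disjoint from $\neg\gamma$ and from the justifications of $\delta$. For such a
guard $G_j$, the set $A\setminus G_j$ supports $\delta^{M,j}$, which applies to
$A$. All the defaults it supports have consequent $\neg G_j$. It is therefore
an extension of $A$, and the two extensions so obtained cover $A$.
\end{proof}

In both applications the cells are distinct complete conjunctions of literals
over a set of {\em address} variables. At least one address is left unused,
and $W$ denotes the set of worlds that lie in no cell.

\subsection{Poole systems}
\begin{theorem}
\label{the:poole}
For every $n\ge1$ there is a coherent preferential theory of length polynomial
in $n$ such that every Poole system simulating it has at least $2^n-1$
formulas.
\end{theorem}
\begin{proof}
Take the guards, cells $F_1,\ldots,F_n$, and further variables
$p_1,\ldots,p_n$. The {\em value} of a world is the binary number
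$p_1\cdots p_n$. Put $F_0={\bf false}$. Let $\Delta$ consist of
$(:F_1/\neg W)$ and, for $1\le i\le n$,
\begin{gather*}
(\neg F_{i-1}:W\wedge\neg p_i\ /\ \neg F_i\wedge\neg(W\wedge p_i)),\\
(\neg F_{i-1}\wedge\neg(W\wedge\neg p_i):W\ /\ \neg F_i).
\end{gather*}
Let $A$ be complete. Its only extension that misses $W$ is $A\setminus W$.

Let $E$ be an extension that meets $W$. It does not support $(:F_1/\neg W)$.
The defaults of index $i$ apply only after one of index $i-1$ has removed
$F_{i-1}$. If no world of $W\wedge\neg p_i$ remains at that point, the second
default applies. If one remains, the first default must apply. Otherwise the
process would stop at a set that supports this default, and that set could not
be $E$. Hence $E$ consists of the guard worlds of $A$ and the worlds of least
value in $A\cap W$. The same steps show that this set is an extension whenever
$A$ meets $W$.

By Lemma~\ref{le:guard}, the function $C$ of $\Delta^*$ removes from a complete
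set the worlds of $W$ that are not of least value. It removes nothing from
other sets. A world removed from $B$ is removed from every superset of $B$,
which is (Or). The removal changes neither completeness nor the least value,
which gives (CM). So $\Delta^*$ is coherent and preferential.

Consider a Poole system simulating $\Delta^*$, and valuations of its variables
together with those of $\Delta^*$. Put $N=\Omega\setminus W$, and choose
$z_k\in W$ of value $k$, for $0\le k<2^n$. Call a valuation {\em free} if no
valuation extending a world of $N$ satisfies a strictly larger set of formulas.
Since $z_k\in C(N\cup\{z_k\})$, some free valuation extends $z_k$. Let $s_k$ be
the largest number of formulas satisfied by such a valuation.

We have $z_{k+1}\notin C(N\cup\{z_k,z_{k+1}\})$. A free valuation attaining
$s_{k+1}$ is therefore strictly beaten by a valuation that is maximal for this
premise. The latter extends neither $z_{k+1}$ nor a world of $N$, so it extends
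$z_k$. Being maximal, it is free. Thus $s_0>s_1>\cdots>s_{2^n-1}\ge0$.
\end{proof}

\subsection{Arbitrary normal defaults}
\begin{theorem}
\label{the:hard}
Suppose that for every coherent preferential theory $\Delta$ there is a set $D$
of normal defaults, possibly with new variables and of length polynomial in
$\|\Delta\|$, such that $\NI_D$ or $D^l$ includes the restriction of
$\NI_\Delta$ to the variables of $\Delta$. Then $\collapse$.
\end{theorem}
\begin{proof}
Let $L\in\Sigma^p_2\cap\Pi^p_2$, viewed as a function with values $0$ and $1$,
and fix an input length. By the normal form for $\Sigma^p_2$~\cite{Wra}, there
are formulas $\psi_0,\psi_1$ of polynomial size, in disjunctive normal form,
such that
\[
L(u)=b\quad\mbox{iff}\quad\exists v\,\forall w\ \psi_b(u,v,w),
\qquad v=(v_1,\ldots,v_\ell).
\]

{\em The theory.} The variables are $u$, $w$, a variable $h$ and the address
variables. The $v_i$ are not among them. Put $H_1=h$ and $H_0=\neg h$. The
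cells are the guards and cells $K_{i,e}$ for $0\le i\le\ell+1$ and
$e\in\{0,1\}$. A triple $(f,b,v)$, where $f$ and $b$ are bits, {\em selects}
the cells
\[
K_{0,f},\qquad K_{i,f\oplus v_i}\ \ (1\le i\le\ell),\qquad
K_{\ell+1,f\oplus b}.
\]
Let $\sigma_{f,b}$ be the pair of justifications
$K_{0,f},K_{\ell+1,f\oplus b}$. For a term $\tau$ of $\psi_b$, let $\tau'$ be
the conjunction of its literals in $u$ and $w$. Let $\kappa_{f,\tau}$ list the
cells $K_{i,f\oplus e}$ such that $\tau$ requires $v_i=e$. The theory $\Delta$
consists of the following defaults, for all $i,e,f,b$, all terms $\tau$ of
$\psi_b$ and all cells $M$:
\begin{align}
&(:K_{i,e}\ /\ \neg K_{i,1-e}),\tag{a}\\
&(:\sigma_{f,b},\ \kappa_{f,\tau}\ /\ \neg(W\wedge H_{1-b}\wedge\tau')),
\tag{b}\\
&(:\sigma_{f,b},\ W\wedge H_{1-b}\ /\ \neg K_{0,f}),\tag{c}\\
&(:\sigma_{f,b},\ M\wedge H_b\ /\ \neg(M\wedge H_{1-b})).\tag{d}
\end{align}
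Only the defaults (d) involve guards, and each involves at most one. So
$\Delta^*$ is defined.

{\em Its extensions.} Let $A$ be a complete set on which $u$ is constant. Say
that $v$ {\em wins for} $b$ if $\psi_b(u,v,w)$ holds at every world of
$A\cap W\cap H_{1-b}$. Let $A_b$ be obtained from $A$ by removing
$W\cap H_{1-b}$, and by removing $M\cap H_{1-b}$ for each cell $M$ such that
$A$ meets $M\cap H_b$. The set $A_b$ is complete and includes $A\cap H_b$. Let
$E(f,b,v)$ be $A_b$ without the cells $K_{i,e}$ that $(f,b,v)$ does not select.
We claim that the $\Delta$-extensions of $A$ are the sets $E(f,b,v)$ with $v$
winning for $b$.

Let $E$ be an extension. It supports no default (c), whose consequent
contradicts one of its justifications. If $E$ misses a cell $M$, it supports no
default (d) for $M$, so $M$ was removed by a default (a). Hence $E$ meets all
guards and, for each $i$, exactly one of $K_{i,0}$ and $K_{i,1}$. These cells
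are selected by a unique triple $(f,b,v)$, and only the defaults (b) and (d)
with this $f$ and $b$ can be supported. As (c) is not supported, $E$ misses
$W\cap H_{1-b}$. Only defaults (b) can have removed those worlds, and the
default for $\tau$ is supported iff $v$ meets the requirements of $\tau$. So
$v$ wins for $b$. No world of $H_b$ is removed from $W$ or from a cell that $E$
meets. For such a cell $M$, default (d) is thus supported iff $A$ meets
$M\cap H_b$. Therefore $E=E(f,b,v)$.

Conversely, let $v$ win for $b$. The set $E(f,b,v)$ supports no default (c).
The defaults (a) that it supports remove the unselected cells. Its defaults (b)
remove $A\cap W\cap H_{1-b}$, and its defaults (d) make the remaining removals
in the definition of $A_b$. This proves the claim.

{\em The preferential rules.} We have $E(0,b,v)\cup E(1,b,v)=A_b$ and
$A_0\cup A_1=A$. Put $b^*=L(u)$. Some $v$ wins for $b^*$, whatever $A$ is. Call
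$A$ {\em critical} if it is complete and no $v$ wins for $1-b^*$. By
Lemma~\ref{le:guard}, on sets with this value of $u$ the function $C$ of
$\Delta^*$ is
\[
C(A)=\left\{\begin{array}{ll}
A_{b^*}&\mbox{if $A$ is critical,}\\
A&\mbox{otherwise.}\end{array}\right.
\]
If $B\subseteq A$ and $B$ is critical, then $A$ is critical, and every world
removed from $B$ is removed from $A$. This is (Or). If $A$ is critical and
$A_{b^*}\subseteq B\subseteq A$, then $B$ is complete and has the same worlds
in $H_{b^*}$ as $A$. So $B$ is critical and $B_{b^*}=A_{b^*}$. This gives (CM).

To treat all premises, add to $\Delta^*$ the normal defaults $(:u_i)$ and
$(:\neg u_i)$ for all $i$, and call the result $\Delta'$. On a nonempty closed
set $u$ is now constant, and the new defaults that this set supports cut $A$
down to the part where $u$ has that value. So the $\Delta'$-extensions of a
nonempty $A$ are the $\Delta^*$-extensions of its nonempty parts. The function
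$C$ acts on each part separately, and $\Delta'$ is coherent and preferential.
Its length is polynomial in that of $u$.

{\em Deciding $L$.} Let $a_u$ be the conjunction of literals that fixes the
input $u$. Its set of worlds is critical and meets $M\cap H_{b^*}$ for every
cell $M$. Hence
\[
a_u\NI_{\Delta'}H_{L(u)} .
\]
Take as advice the set $D$ provided for $\Delta'$, and one bit that tells which
of its two relations is meant. If it is $D^l$, ask whether $a_u\NI h$ belongs
to $D^l$. This question is in ${\rm P}^{\rm NP}$, and its answer is $L(u)$
because $D^l$ preserves consistency. If it is $\NI_D$, construct one extension
of $(D,\{a_u\})$ as in Section~\ref{sec:what}, with polynomially many
satisfiability tests. It is consistent and entails $H_{L(u)}$, so one more test
gives $L(u)$.
\end{proof}

\section{Discussion}
\label{sec:disc}
A coherent rational Reiter theory, however intricate it looks, amounts to a
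short chain of weaker and weaker expectations. The lexicographic closure
expresses all such chains directly, and also expresses orders with
exponentially many levels. For someone who requires rationality, the passage
from Reiter's logic to Lehmann's thus costs at most a polynomial, and may save
an exponential.

Some limits should be kept in mind. The hypotheses concern all formulas,
including those that mention every variable of the theory. A theory that is
rational only on a sublanguage is not covered by Theorem~\ref{the:rat}.
Theorems~\ref{the:rat} and~\ref{the:neg} bound the size of a translation, and
do not claim that it can be found in polynomial time. Theorem~\ref{the:hard}
gives a lower bound only under a complexity assumption, which is stronger than
the non-collapse of the polynomial hierarchy as far as we know. The other
results are unconditional.

The theories of Section~\ref{sec:pref} use defaults with several
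justifications. We do not know whether semi-normal defaults would suffice
there, as they do in Theorem~\ref{the:gap}.

\end{document}
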